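\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{condition}{Condition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\zs}{\hat z^{*}}
\newcommand{\br}{\hat\beta_{rls}}
\newcommand{\bri}{\hat\beta_{rls(i)}}

\title{Elementary Proofs for Optimal Subsampling in\\ High-dimensional Ridge Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the error bound of Li and Niu for
high-dimensional ridge regression with optimally subsampled features, and of its
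iterated form. The hypotheses are unchanged, and the sampling size is slightly
smaller. The proof consists of one identity and the scalar differential
inequality $f''\le f'$. It cites no matrix concentration theorem and needs neither
the Golden--Thompson inequality nor Lieb's theorem. The same identity also gives
the asymptotic distribution of the estimator. Here the statement of Li and Niu is
false as printed, because its covariance lacks a rank-one term. We prove a
corrected statement, under which their probabilities remain optimal.
\end{abstract}

\section{Introduction}

Consider the linear model
\[
y=A\beta+\upsilon
\]
with response $y\in\mathbb R^n$, design $A\in\mathbb R^{n\times p}$, $p>n$, and
noise $\upsilon\sim N(0,I)$. Given $\lambda>0$, ridge regression minimizes
$\|y-A\beta\|_2^2+\lambda\|\beta\|_2^2$. Its dual and primal solutions are
\begin{equation}\label{eq:ridge}
\zs=\lambda M^{-1}y,\qquad \br=A^T\zs/\lambda,\qquad\text{where } M=AA^T+\lambda I.
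\end{equation}
Forming $M$ takes $O(n^2p)$ operations. A cheaper estimator replaces it by
$ASS^TA^T+\lambda I$, where $S\in\mathbb R^{p\times r}$ is random and $r\ll p$.

Chowdhury et al.\ \cite{CYD} showed that this estimator has small relative error
when $S$ nearly preserves norms on the row space of $A$. They verified this
embedding property for leverage score sampling by a matrix Bernstein inequality.
Li and Niu \cite{LN}, following the optimal subsampling approach of \cite{WZM},
derived sampling probabilities from an asymptotic variance. They proved that the
resulting estimator, and its refinement by $m$ iterations, satisfy
\begin{equation}\label{eq:goal}
\|\hat\beta-\br\|_2\le\epsilon\|\br\|_2,\qquad
\|\hat\beta_m-\br\|_2\le\epsilon^m\|\br\|_2
\end{equation}
with high probability. Their proof compares two dual loss functions and adapts
the concentration argument of \cite{CYD}. Kacham and Woodruff
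\cite[Lemma 3.3]{KW} gave a short resolvent argument for the deterministic step,
with the embedding as a hypothesis. Recently, Ma et al.\ \cite{MLD} obtained bounds
for leverage score sampling from second moments alone. Those bounds cost a factor
$(\|A\|_2^2/\lambda)^2$ in $r$ and depend polynomially on the failure
probability, so they do not give the theorems of \cite{LN}.

Thus the substantial part of the known proofs of \eqref{eq:goal} is the embedding
property. Ahlswede and Winter \cite{AW} and Oliveira \cite{Ol} derive bounds of
this kind from the Golden--Thompson inequality, and Tropp \cite{Tr} from Lieb's
concavity theorem. Mackey et al.\ \cite{MJCFT} use a matrix version of the method
of exchangeable pairs.

Our main purpose is to prove \eqref{eq:goal}, that is, Theorems 2.3 and 3.2 of
\cite{LN}, at full strength and without these tools. Each sampled feature changes
the Gram matrix by a matrix of rank one. Along such a direction the trace
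exponential satisfies $f''\le f'$, and this is all that the concentration
argument needs. The whole proof of the first bound is Appendix \ref{app:main},
which is independent of the other appendices. The second bound takes one more
paragraph.

We also treat the asymptotic results, Theorems 2.1 and 3.1 of \cite{LN}. These
cannot be proved as printed, since they have counterexamples. We correct the
covariance, state two nondegeneracy assumptions that \cite{LN} uses tacitly, and
prove the corrected results directly.

Section \ref{sec:one} states the results for a single subsample, and Section
\ref{sec:two} those for the iterative algorithm. The appendices contain the
proofs. Each theorem has the number of its counterpart in the arXiv version of
\cite{LN}, to which all our comments refer.

We write $A_i$ for the $i$-th column of $A$, and $A=U\Sigma V^T$ for the thin SVD,
with rank $\rho$ and singular values $\sigma_1\ge\sigma_2\ge\cdots$. The $i$-th row
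of $V$ is $V^i$, so $\sum_i\|V^i\|_2^2=\rho$. Probabilities and expectations are
conditional on the data $\mathcal F_n=(A,y)$, except in the symbols $O_p$ and
$o_p$. We assume $\br\ne0$, as the definition of the optimal probabilities
requires, and we read $0/0$ as $0$.

\section{Optimal Subsampling}\label{sec:one}

\subsection{Algorithm and Asymptotic Distribution}

Given probabilities $\{\pi_i\}_{i=1}^p$, Algorithm 1 of \cite{LN} draws
$i_1,\dots,i_r$ independently from $\pi$. The $t$-th column of $S$ has the single
nonzero entry $S_{i_tt}=(r\pi_{i_t})^{-1/2}$. The output is
\begin{equation}\label{eq:alg}
\hat z=\lambda\hat M^{-1}y,\qquad \hat\beta=A^T\hat z/\lambda,\qquad
\text{where }\hat M=ASS^TA^T+\lambda I.
\end{equation}
Since $M\zs=\lambda y=\hat M\hat z$, we have $M(\hat z-\zs)=(M-\hat M)\hat z$, that is,
\begin{equation}\label{eq:id}
\hat z-\zs=\Delta\hat z,\qquad \Delta=M^{-1}A(I-SS^T)A^T .
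\end{equation}
Both the limit law and the error bound come from this identity.

For the limit law, put $g=M^{-1}AA^T\zs$ and
\[
\Omega_\pi=\frac1rM^{-1}\Big(\sum_{i=1}^p\frac{(A_i^T\zs)^2}{\pi_i}A_iA_i^T\Big)M^{-1},
\qquad W_\pi=\Omega_\pi-\frac{gg^T}{r},\qquad
\Gamma_\pi=\sum_{i=1}^p\frac{\|A_i\|_2^6}{p^3\pi_i^2}.
\]
The matrix $\Omega_\pi$ is the covariance claimed in \cite[Theorem 2.1]{LN}. In
asymptotic statements, $n$ and $\lambda$ are fixed and $p,r\to\infty$.

\begin{condition}\label{cond}
$\Gamma_\pi=O_p(1)$ and $\|(M/p)^{-1}\|_2=O_p(1)$.
\end{condition}

The first part is the first of the four moment conditions in \cite{LN}. The other
three are not needed. The second part says that $\sigma_n^2/p$ is bounded away
from zero in probability.

\begin{theorem}\label{thm:clt}
Let $\ell\in\mathbb R^n$, $h=\|\ell\|_2\|\zs\|_2/\sqrt r$ and
$K=2\|(M/p)^{-1}\|_2\Gamma_\pi^{1/3}$. For all $n,p,r$,
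\begin{equation}\label{eq:cf}
\Big|\E\,e^{\ii\ell^T(\hat z-\zs)}-e^{-\ell^TW_\pi\ell/2}\Big|
\le\frac{(2h+8)K^2+h^3K^3}{\sqrt r}.
\end{equation}
In particular, if Condition \ref{cond} holds and
\begin{equation}\label{eq:nondeg}
\|\zs\|_2^2\,\|W_\pi^{-1}\|_2=O_p(r),
\end{equation}
then $W_\pi^{-1/2}(\hat z-\zs)$ converges in distribution to $N(0,I)$,
conditionally on $\mathcal F_n$ in probability.
\end{theorem}

\begin{corollary}\label{cor:false}
Under Condition \ref{cond}, the vector $\Omega_\pi^{-1/2}(\hat z-\zs)$ never
converges to $N(0,I)$ in this sense.
\end{corollary}

\begin{remark}\label{rem:false}
A counterexample to \cite[Theorem 2.1]{LN} can be checked by hand. Take $n=1$,
$y=1$, $A=(1,\dots,1)$ and $\pi_i=1/p$. All four moment conditions hold and
$\Omega_\pi>0$, yet $\hat M=M$ and $\hat z=\zs$ for every sample. The error
arises at equation (A.12) of \cite{LN}. The centering term is discarded there as
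$o_p(1)$, but it has the same order as the term that is kept.
\end{remark}

\begin{remark}
The proof in \cite{LN} treats $(M/p)^{-1}$ and the inverse of the rescaled
covariance as bounded. Neither assumption can simply be omitted. Take $n=1$,
$y=1$, $\pi_i=1/p$ and $r=o(p)$. For $A=(1,0,\dots,0)$ only the second part of
Condition \ref{cond} fails, and for $A=(2,1,\dots,1)$ only \eqref{eq:nondeg}
fails. In both cases the first column is missed with probability tending to one.
On that event $\hat z$ is constant, so there is no standard normal limit.
\end{remark}

The correction $gg^T/r$ does not involve $\pi$. Hence the L-optimality result of
\cite{LN} survives.

\begin{theorem}\label{thm:opt}
The criterion $\tr(MW_\pi M)$ is minimized by
\[
\pi_i^{OPL}=\frac{|\bri|\,\|A_i\|_2}{\sum_{j=1}^p|\hat\beta_{rls(j)}|\,\|A_j\|_2},
\qquad i=1,\dots,p.
\]
\end{theorem}

\subsection{Error Analysis}

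We now state the main theorem. It is nonasymptotic and does not use Condition
\ref{cond}.

\begin{theorem}\label{thm:main}
Let $0<c_1\le c_2$ and $0<s_1\le s_2$ be such that, for every $i$,
\begin{equation}\label{eq:hyp}
c_1\|V^i\|_2\le\|A_i\|_2\le c_2\|V^i\|_2,\qquad
s_1\|V^i\|_2\|y\|_2\le|\bri|\le s_2\|V^i\|_2\|y\|_2 .
\end{equation}
Let $\epsilon,\delta\in(0,1)$, $\pi=\pi^{OPL}$ and
$r\ge\frac{10s_2c_2\rho}{s_1c_1\epsilon^2}\ln\frac{2\rho}{\delta}$.
Then, with probability at least $1-\delta$,
\[
\|\hat\beta-\br\|_2\le\epsilon\|\br\|_2 .
\]
\end{theorem}

\begin{remark}
Li and Niu require
$r\ge\frac{32s_2c_2\rho}{3s_1c_1\epsilon^2}\ln\frac{4\rho}{\delta}$, so Theorem
\ref{thm:main} contains their result.
\end{remark}

Their risk bound is a consequence. Let
$\mathrm{risk}(\hat y)=\frac1n\E_y\|\hat y-A\beta\|_2^2$, where $\E_y$ averages
over the noise. As in the argument of \cite{CLLKZ} that \cite{LN} invokes, $S$ is
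held fixed in this average.

\begin{theorem}\label{thm:risk}
In the setting of Theorem \ref{thm:main}, let
$\mu^2=\sum_{j=1}^\rho\sigma_j^2/(\sigma_j^2+\lambda)^2$. With probability at
least $1-\delta$,
\[
\mathrm{risk}(A\hat\beta)\le\mathrm{risk}(A\br)
+\frac{3\epsilon}{n}\|A\|_2^2\big(\mu^2+\|\beta\|_2^2\big).
\]
\end{theorem}

\section{Two Step Iterative Algorithm}\label{sec:two}

The probabilities $\pi^{OPL}$ involve the unknown $\br$, so Algorithm 2 of
\cite{LN} estimates them from a pilot sample.

\medskip\noindent\textbf{Step 1.} Draw a sampling matrix $S_0$ with $r_0$ columns
from $\pi_i^{COL}=\|A_i\|_2^2/\|A\|_F^2$. Set $C=(AS_0S_0^TA^T+\lambda I)^{-1}$
and $\hat z_0=0$.

\smallskip\noindent\textbf{Step 2.} For $t=1,\dots,m$, compute
\[
b_t=y-M\hat z_{t-1}/\lambda,\qquad \tilde\beta=A^TCb_t,\qquad
\pi_i^{NOPL}\propto|\tilde\beta_{(i)}|\,\|A_i\|_2 .
\]
Draw a new sampling matrix $S_t$ with $r$ columns from $\pi^{NOPL}$, and set
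\[
\hat z_t=\hat z_{t-1}+\lambda(AS_tS_t^TA^T+\lambda I)^{-1}b_t .
\]
The primal iterates are $\hat\beta_t=A^T\hat z_t/\lambda$.

\medskip
The first iterate has the same limit law as the estimator that uses $\pi^{OPL}$.
Below, a subscript such as $OPL$ stands for $\pi^{OPL}$.

\begin{theorem}\label{thm:clt2}
Let $\|A\|_F^2/p$ and $\|(M/p)^{-1}\|_2$ be $O_p(1)$, and let \eqref{eq:nondeg}
hold for $W_{OPL}$. At $t=1$, suppose that for every $i$,
\begin{equation}\label{eq:N}
\begin{aligned}
N_1\|A_i\|_2\|y\|_2&\le|\tilde\beta_{(i)}|\le N_2\|A_i\|_2\|y\|_2,\\
N_3\|A_i\|_2\|y\|_2&\le|\bri|\le N_4\|A_i\|_2\|y\|_2,
\end{aligned}
\end{equation}
where the $N_j$ are positive and $N_2/N_1$ and $N_4/N_3$ are $O_p(1)$. As
$p,r,r_0\to\infty$, the vector $W_{OPL}^{-1/2}(\hat z_1-\zs)$ converges in
distribution to $N(0,I)$, conditionally on $\mathcal F_n$ and $\tilde\beta$ in
probability.
\end{theorem}

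\begin{remark}
Theorem 3.1 of \cite{LN} has $\Omega_{OPL}$ in place of $W_{OPL}$. It fails for
$n=1$, $y=1$ and $A=p^{-1/2}(1,\dots,1)$. Its hypotheses then hold with every
$N_j=1/(1+\lambda)$, but $\hat z_1=\zs$ for every sample.
\end{remark}

The error bound for the iteration needs no correction. Again $10$ and
$2\rho$ replace the $32/3$ and $4\rho$ of \cite{LN}.

\begin{theorem}\label{thm:iter}
Assume the first pair of inequalities in \eqref{eq:hyp}. Let $0<s_3\le s_4$ be
such that, in each iteration and for every $i$,
\begin{equation}\label{eq:hyp2}
s_3\|V^i\|_2\|y\|_2\le|\tilde\beta_{(i)}|\le s_4\|V^i\|_2\|y\|_2 .
\end{equation}
Let $\epsilon,\delta\in(0,1)$ and
$r\ge\frac{10s_4c_2\rho}{s_3c_1\epsilon^2}\ln\frac{2\rho}{\delta}$.
Then, with probability at least $1-m\delta$,
\[
\|\hat\beta_m-\br\|_2\le\epsilon^m\|\br\|_2 .
\]
\end{theorem}

\begin{appendices}

\section{Proofs of Theorem \ref{thm:clt} and Corollary \ref{cor:false}}\label{app:clt}

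As in \cite{WZM,LN}, we linearize the estimator. The linear term is handled by
the classical characteristic function argument of Lyapunov.

\begin{proof}[Proof of Theorem \ref{thm:clt}]
We may assume $\Gamma_\pi<\infty$, so that $\pi_i>0$ whenever $A_i\ne0$. Then
$\Delta$ is the average of the $r$ i.i.d.\ centered matrices
$Y_t=M^{-1}(AA^T-A_{i_t}A_{i_t}^T/\pi_{i_t})$. Since
$\E\|A_{i_t}A_{i_t}^T/\pi_{i_t}\|_F^3=p^3\Gamma_\pi$, and centering at most doubles
an $L^3$ norm,
\begin{equation}\label{eq:mom}
\E\|Y_1\|_F^3\le K^3,\qquad \E\|\Delta\|_F^2=\E\|Y_1\|_F^2/r\le K^2/r .
\end{equation}

By \eqref{eq:id}, $\hat z-\zs=\Delta\zs+\Delta^2\hat z$, and
$\|\hat z\|_2\le2\|\zs\|_2$ when $\|\Delta\|_F\le1/2$. In that case
\[
\big|e^{\ii\ell^T(\hat z-\zs)}-e^{\ii\ell^T\Delta\zs}\big|
\le(2h\sqrt r+8)\|\Delta\|_F^2 .
\]
The inequality also holds when $\|\Delta\|_F>1/2$, because its right side then
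exceeds $2$. By \eqref{eq:mom}, the right side has mean at most
$(2h+8)K^2/\sqrt r$.

Next, $\ell^T\Delta\zs$ is a sum of $r$ independent copies of $X=\ell^TY_1\zs/r$, and
\[
\E X=0,\qquad \E X^2=\ell^TW_\pi\ell/r,\qquad \E|X|^3\le h^3K^3r^{-3/2}.
\]
Let $Z$ be centered normal with the same variance, so that
$\E|Z|^3\le2(\E X^2)^{3/2}\le2\E|X|^3$. Taylor's formula gives
$|\E e^{\ii X}-\E e^{\ii Z}|\le\frac16(\E|X|^3+\E|Z|^3)\le\E|X|^3$. Since
$|a^r-b^r|\le r|a-b|$ on the unit disc,
\[
\big|\E e^{\ii\ell^T\Delta\zs}-e^{-\ell^TW_\pi\ell/2}\big|\le h^3K^3/\sqrt r .
\]
Adding the two bounds proves \eqref{eq:cf}.

For the limit law, fix $v\in\mathbb R^n$ and take $\ell=W_\pi^{-1/2}v$. Then $h$
and $K$ are $O_p(1)$, and $\ell^TW_\pi\ell=\|v\|_2^2$. L\'evy's continuity theorem
finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:false}]
Put $Q=\sum_i(A_i^T\zs)^4/\pi_i$. Jensen's inequality gives
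\[
\sigma_n^4\|\zs\|_2^4\le\|A^T\zs\|_2^4\le Q\le p^2\Gamma_\pi^{2/3}\|\zs\|_2^4,
\qquad \|A\|_F^2\le p\,\Gamma_\pi^{1/3}.
\]
For $\ell=\sqrt{r/Q}\,M\zs$ we therefore have $h\le\|M\|_2/\sigma_n^2=O_p(1)$ and
\[
\ell^T\Omega_\pi\ell=1,\qquad
\ell^TW_\pi\ell=1-\frac{\|A^T\zs\|_2^4}{Q}\le1-\frac{\sigma_n^4}{p^2\Gamma_\pi^{2/3}} .
\]
By \eqref{eq:cf}, the characteristic function of $\Omega_\pi^{-1/2}(\hat z-\zs)$
at the unit vector $\Omega_\pi^{1/2}\ell$ stays away from $e^{-1/2}$ in
probability. Convergence to $N(0,I)$ would force it to tend to $e^{-1/2}$
uniformly on the unit sphere.
\end{proof}

\section{Proof of Theorem \ref{thm:opt}}

The argument of \cite{LN} applies unchanged. Since $A_i^T\zs=\lambda\bri$, the
Cauchy--Schwarz inequality gives
\[
r\tr(MW_\pi M)+\|Mg\|_2^2=\lambda^2\sum_{i=1}^p\frac{\bri^2\|A_i\|_2^2}{\pi_i}
\ge\lambda^2\Big(\sum_{i=1}^p|\bri|\,\|A_i\|_2\Big)^2,
\]
with equality at $\pi^{OPL}$. \qed

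\section{Proof of Theorem \ref{thm:main}}\label{app:main}

One lemma from calculus is needed.

\begin{lemma}\label{lem:rankone}
If $H$ is symmetric, $\|u\|_2\le1$ and $\theta\in\mathbb R$, then
\[
\tr e^{H+\theta uu^T}\le\tr e^H+(e^\theta-1)\,u^Te^Hu .
\]
\end{lemma}

\begin{proof}
Let $B=H+\theta uu^T$ and $f(\theta)=\tr e^B$. For any matrix $B_1$, integrating
the derivative of $\tau\mapsto e^{\tau B_1}e^{(1-\tau)B}$ gives
$e^{B_1}-e^B=\int_0^1e^{\tau B_1}(B_1-B)e^{(1-\tau)B}d\tau$. Hence we have
Duhamel's formula
\[
\frac{d}{d\theta}e^B=\int_0^1e^{\tau B}uu^Te^{(1-\tau)B}\,d\tau .
\]
Its trace is $f'=u^Te^Bu$. Work in an orthonormal eigenbasis of $B$, with
eigenvalues $a_j$, and let $w_j$ be the squared coordinates of $u$. The same
formula and the convexity of $e^x$ give
\[
f''=\sum_{j,k}w_jw_k\int_0^1e^{\tau a_j+(1-\tau)a_k}d\tau
\le\sum_{j,k}w_jw_k\frac{e^{a_j}+e^{a_k}}2=\|u\|_2^2\,f'\le f' .
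\]
So $e^{-\theta}f'(\theta)$ is nonincreasing, and $f'(\theta)-e^\theta f'(0)$ is
nonnegative for $\theta<0$ and nonpositive for $\theta>0$. Thus
$f(\theta)-e^\theta f'(0)$ is largest at $\theta=0$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $L=s_2c_2\rho/(s_1c_1)$. By \eqref{eq:hyp} and $\sum_i\|V^i\|_2^2=\rho$,
\begin{equation}\label{eq:L}
\|V^i\|_2^2\le L\pi_i\ \text{ for every } i,\qquad\text{and}\qquad
r\ge10L\epsilon^{-2}\ln(2\rho/\delta).
\end{equation}
Nothing else about $\pi$ or $r$ will be used.

The vectors $u_t=(V^{i_t})^T/\sqrt{L\pi_{i_t}}$ are independent, with
$\|u_t\|_2\le1$ and $\E u_tu_t^T=I/L$. The matrix $G=V^TSS^TV$ equals
$\frac Lr\sum_tu_tu_t^T$. For fixed symmetric $H$, Lemma \ref{lem:rankone} gives
\[
\E\tr e^{H+\theta u_tu_t^T}\le\Big(1+\frac{e^\theta-1}{L}\Big)\tr e^H
\le e^{(e^\theta-1)/L}\tr e^H .
\]
Applying this to $u_r,\dots,u_1$ in turn, we get
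$\E\tr e^{\theta rG/L}\le\rho\,e^{r(e^\theta-1)/L}$.

If $G$ has an eigenvalue above $1+\epsilon/2$, then
$\tr e^{\theta rG/L}>e^{r(\theta+\theta^2)/L}$ for $\theta=\epsilon/2$. If it has
one below $1-\epsilon/2$, the same holds for $\theta=-\epsilon/2$. For
$|\theta|\le\frac12$, the power series gives
$e^\theta-1-\theta\le4(\sqrt e-\frac32)\theta^2\le\frac35\theta^2$. By Markov's
inequality,
\[
\Pr\big(\|I-G\|_2>\epsilon/2\big)
\le\sum_{\theta=\pm\epsilon/2}\rho\,e^{r(e^\theta-1-\theta-\theta^2)/L}
\le2\rho\,e^{-r\epsilon^2/(10L)}\le\delta .
\]

Now multiply \eqref{eq:id} by $A^T/\lambda$. We have $\hat\beta=VV^T\hat\beta$ and
$A^TM^{-1}A=VDV^T$, where $D=\Sigma^2(\Sigma^2+\lambda I)^{-1}$ has norm at most
$1$. Therefore
\[
\hat\beta-\br=VD(I-G)V^T\hat\beta .
\]
On the event $\|I-G\|_2\le\epsilon/2$, it follows that
\[
\|\hat\beta-\br\|_2\le\frac\epsilon2\|\hat\beta\|_2
\le\frac\epsilon2\|\br\|_2+\frac12\|\hat\beta-\br\|_2 .
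\]
Rearranging proves the theorem.
\end{proof}

\begin{remark}
The tail bound for $G$ is a known matrix Chernoff bound, and removing one summand
at a time from the trace exponential is the method of \cite{AW}. For a unit
vector $u$, Lemma \ref{lem:rankone} is the rank-one case of the Golden--Thompson
inequality. The bound on $f''$ by an arithmetic mean is also familiar; see
\cite{Ne} and the mean value trace inequality of \cite{MJCFT}. The simplification
is that in a rank-one direction this bound is a multiple of $f'$, so it can be
integrated at once. This removes the Lie product formula and the iterated trace
inequalities used to prove the general case \cite[Section 5]{Ol}. The last
paragraph of the proof is a variant of \cite[Lemma 3.3]{KW}. Keeping $\hat\beta$
on the right side avoids estimating the inverse of a perturbed matrix.
\end{remark}

\section{Proof of Theorem \ref{thm:risk}}

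Fix $S$ with $\|I-G\|_2\le\epsilon/2$, and put $d=\hat\beta-\br$. The last
paragraph of the preceding proof gives $\|d\|_2\le\epsilon\|\br\|_2$ for every
response $y$. Moreover, $\br=VDV^T\beta+A^TM^{-1}\upsilon$, where
$0\preceq VDV^T\preceq I$ and $\|A^TM^{-1}\|_F=\mu$. So $\E_y\|\br\|_2^2$ and
$\E_y\|\br-\beta\|_2^2$ are both at most $R=\mu^2+\|\beta\|_2^2$. By the
Cauchy--Schwarz inequality,
\[
n\big(\mathrm{risk}(A\hat\beta)-\mathrm{risk}(A\br)\big)
=2\E_y\big[(Ad)^TA(\br-\beta)\big]+\E_y\|Ad\|_2^2
\le(2\epsilon+\epsilon^2)\|A\|_2^2R .
\]
Finally, $2\epsilon+\epsilon^2\le3\epsilon$. \qed

\section{Proof of Theorem \ref{thm:clt2}}

We have $\Gamma_{COL}=(\|A\|_F^2/p)^3$, and
$\pi_i^{NOPL}\ge(N_1/N_2)\pi_i^{COL}$ by \eqref{eq:N}. So Condition \ref{cond}
holds for both sets of probabilities. By \eqref{eq:id} and \eqref{eq:mom}, the
pilot $\tilde z=\lambda Cy$ satisfies
$\|\tilde z-\zs\|_2/\|\zs\|_2=O_p(r_0^{-1/2})$. Also, \eqref{eq:N} gives
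$\sigma_n\|\zs\|_2/\lambda\le\|\br\|_2\le N_4\|A\|_F\|y\|_2$. Hence, for all $i$
with $A_i\ne0$,
\[
\frac{|\tilde\beta_{(i)}-\bri|}{|\bri|}
\le\frac{\|\tilde z-\zs\|_2}{\lambda N_3\|y\|_2}
\le\frac{N_4}{N_3}\,\frac{\|A\|_F}{\sigma_n}\,\frac{\|\tilde z-\zs\|_2}{\|\zs\|_2}
=o_p(1).
\]
Thus $\pi_i^{OPL}/\pi_i^{NOPL}=1+o_p(1)$, uniformly in these $i$.

Fix $v\in\mathbb R^n$ and let $\ell=W_{OPL}^{-1/2}v$. Then $h=O_p(1)$, and
$\ell^T\Omega_{OPL}\ell\le\|v\|_2^2+h^2$ because $\|g\|_2\le\|\zs\|_2$. Since
$\ell^T\Omega_\pi\ell$ is a nonnegative combination of the numbers $1/\pi_i$,
\[
\ell^TW_{NOPL}\ell-\|v\|_2^2=\ell^T(\Omega_{NOPL}-\Omega_{OPL})\ell=o_p(1).
\]
Given $\mathcal F_n$ and $\tilde\beta$, the iterate $\hat z_1$ is the estimator
\eqref{eq:alg} with probabilities $\pi^{NOPL}$. Now \eqref{eq:cf} and L\'evy's
continuity theorem give the result. \qed

\section{Proof of Theorem \ref{thm:iter}}

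Condition on $S_0,\dots,S_{t-1}$, which fixes $b_t$ and $\pi^{NOPL}$. By
\eqref{eq:hyp} and \eqref{eq:hyp2}, condition \eqref{eq:L} holds with
$L=s_4c_2\rho/(s_3c_1)$. For the response $b_t$, the exact ridge solution is
$A^TM^{-1}b_t=\br-\hat\beta_{t-1}$, and the subsampled solution is
$\hat\beta_t-\hat\beta_{t-1}$. The proof in Appendix \ref{app:main} therefore gives
\[
\|\hat\beta_t-\br\|_2\le\epsilon\|\hat\beta_{t-1}-\br\|_2
\]
with conditional probability at least $1-\delta$. By the union bound, all $m$
inequalities hold with probability at least $1-m\delta$. Since $\hat\beta_0=0$,
the theorem follows. \qed

\end{appendices}

\end{document}
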